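\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title[The exponent $5/2$ in asymmetric exact controllability]{The exponent $5/2$ in the asymmetric exact controllability of two nonlinear strings in axial motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two nonlinear elastic strings with end masses are joined by a spring. One is clamped and the other is controlled at its far end. Leugering, Rodriguez and Wang obtained local exact controllability of such networks for states that are small in $C^5\times C^4$ on the clamped string and in $C^2\times C^1$ on the other. We determine how far the first requirement can be relaxed in an explicit example: axial motions with tension $(1-\lambda^{-3})/3$, the stretch $\lambda$ being confined to a fixed bounded interval. If $s>5/2$, smooth compatible states that are small in $C^s\times C^{s-1}$ on the clamped string can be joined by small controls, in a time depending on the states. If $s<5/2$, there are arbitrarily small smooth states for which no axial control, of any size, keeps the solution classical and within the interval of stretches. The first result uses the nonlinearity to magnify short waves. The second uses a counting argument over many scales.
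\end{abstract}

\maketitle

\section{Introduction}

We study two stretched nonlinear strings whose end masses are connected by an elastic spring. The first string is clamped, and a Dirichlet control acts on the second. Our question is in which norm a smooth state must be close to equilibrium in order to be controllable.

The question arises because the junction smooths the waves that cross it. In \cite{HZ}, Hansen and Zuazua showed that a point mass in a linear string gains one derivative, which leads to asymmetric control spaces; see also \cite{AE}. For two linear strings with masses and a spring, the gain is three derivatives \cite{LMRW}.

For quasilinear strings with Kirchhoff junctions, smallness in $C^2\times C^1$ is sufficient for exact controllability \cite{GL,LS}. The same is true with masses and springs if all ends are controlled \cite{WLL17,WLL19}. In \cite{LRW}, Leugering, Rodriguez and Wang treated string-spring-mass stars with one clamped string. They obtained local exact controllability, in an explicit time, for states that are small in $C^5\times C^4$ on that string. To our knowledge, no smaller exponent was known to suffice, and no obstruction for smooth data was known.

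The linear theory explains why five derivatives are present, but not whether they have to be small. We show in an example that the critical exponent for smallness is $5/2$. The following heuristic locates this number. A wave of frequency $\omega$ and unit $C^s$ norm breaks after a time $\omega^{s-2}$. A control that is bounded in $C^2$ needs a time $\omega^{5-s}$ to cancel it directly. However, the control can also excite a long wave which, within a time $T$, magnifies every part of the short wave in turn by the factor $T$. Cancellation then requires only $T^5\approx\omega^{5-s}$. This is faster than breaking exactly when $s>5/2$.

Several ingredients are borrowed. The use of a nontrivial reference trajectory is Coron's return method \cite{Co}, and the sidewise construction is that of Li \cite{Li}. Our constitutive law corresponds to a gas with adiabatic exponent $3$, whose description by free particles is classical \cite{LPT}. Area-preserving maps were used for resonant gas oscillations by Mortell and Seymour \cite{MS}. In \cite{Bi}, Bialy found breaking solutions within families of data for the Burgers equation with a \emph{fixed} force, whereas our force is chosen after the data. In \cite{Sh}, Shirikyan disproved exact controllability of the Euler equations by comparing metric entropies. That idea excludes the arrival at a target. Here we must exclude the mere survival of a solution, which requires counting on many scales at once.

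\subsection{Organization of this paper and main results}
Section \ref{sec:model} introduces the system \eqref{E}. Section \ref{sec:wp} parametrizes its trajectories and gives bounds that hold for all controls. Section \ref{sec:control} contains the two main results, both for axial motions with the law \eqref{law}. Theorem \ref{thm:pos} gives local exact controllability of smooth states for $s>5/2$, in a time that depends on the states. Theorem \ref{thm:neg} shows that for $s<5/2$ no control can prevent breakdown within a prescribed range of stretches. Section \ref{sec:end} lists the cases that remain open.

\subsection{Notation}
We write $C^a$ for the H\"older spaces and $f\asymp g$ if $f/g$ lies between two positive constants. We use the interpolation inequalities between H\"older norms on an interval, together with the following estimates for $a\ge1$ \cite[Appendix A]{Ho}:
\[
\|fg\|_{C^a}\le C\big(\|f\|_{C^a}\|g\|_{C^0}+\|f\|_{C^0}\|g\|_{C^a}\big),\qquad
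\|f\circ\psi\|_{C^a}\le C\big(\|f\|_{C^a}+\|f\|_{C^1}\|\psi\|_{C^a}\big).
\]
The second holds for $\psi$ bounded in $C^1$. Also $\|F(f)\|_{C^a}\le C\|f\|_{C^a}$ if $F$ is smooth, $F(0)=0$ and $f$ is bounded. Hoeffding's inequality \cite{Hf} states that the mean of $n$ independent variables in $[0,1]$ deviates from its expectation by more than $a$, in a given direction, with probability at most $e^{-2na^2}$.

\section{Modeling of two nonlinear strings coupled by a spring}\label{sec:model}

We take the model of \cite{LRW} with two strings of unit density, no gravity, and
\begin{equation}\label{law}
V(\lambda)=\frac\lambda3+\frac1{6\lambda^2}-\frac12,\qquad V'(\lambda)=\frac{1-\lambda^{-3}}3 .
\end{equation}
As required there, $V(1)=V'(1)=0$ and $V''>0$. We restrict the model to motions along a fixed axis. The positions $R^i(x,t)$, $0\le x\le L_i$, are then scalar, and the stretches are $\lambda_i=(-1)^iR^i_x$. With $\ell=R^1(0,\cdot)$ and $b=R^2(0,\cdot)$, the system reads
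\begin{equation}\label{E}\tag{E}
\begin{cases}
R^i_{tt}=(-1)^i[V'(\lambda_i)]_x,\qquad i=1,2,\\
R^1(L_1,t)=0,\qquad R^2(L_2,t)=U(t),\\
m_1\ddot\ell=-V'(\lambda_1(0,t))+\kappa(b-\ell),\\
m_2\ddot b=V'(\lambda_2(0,t))-\kappa(b-\ell).
\end{cases}
\end{equation}
The positive constants $L_i,m_i,\kappa$ are arbitrary. We fix $1<\lambda_e<\Lambda<\infty$ and put $\rho_e=1/\lambda_e$. A superscript $e$ refers to the equilibrium with $\lambda_1=\lambda_2=\lambda_e$.

\begin{definition}
A solution is \emph{admissible} if it is $C^2$ and $1<\lambda_i<\Lambda$. A state $Z=(R^{0,i},R^{1,i})_{i=1,2}$ of positions and velocities is \emph{smooth} if it is $C^\infty$ and satisfies the compatibility conditions of all orders at the junction and at the clamped end. For $s\ge2$ we set
\[
d_s(Z)=\|R^{0,1}-R^{e,1}\|_{C^s}+\|R^{1,1}\|_{C^{s-1}}+\|R^{0,2}-R^{e,2}\|_{C^2}+\|R^{1,2}\|_{C^1}.
\]
\end{definition}

The neighborhoods in \cite[Theorem 2]{LRW} are those of $d_5$.

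On either string, regard $v=R^i_t$ and $\rho=1/\lambda_i$ as functions of $X=R^i(x,t)$ and $t$. Then $\rho_t+(\rho v)_X=0$ and $v_t+vv_X+\rho\rho_X=0$. Hence $v+\rho$ and $v-\rho$ both solve the Burgers equation, and they are constant along straight lines. The first string occupies $0\le X\le\ell$. We unfold it by setting $u(\pm X,t)=(\rho\pm v)(X,t)$. With $r(t)=\rho(\ell(t),t)$, its equations become
\begin{equation}\label{burgers}
u_t+uu_X=0\quad(|X|\le\ell),\qquad u(\pm\ell,t)=r\pm\dot\ell,\qquad \int_{-\ell}^{\ell}u\,dX=2L_1,
\end{equation}
\begin{equation}\label{mass}
m_1\ddot\ell=\tfrac13(r^3-1)+\kappa(b-\ell).
\end{equation}
Waves arrive at the mass at $X=\ell$ and leave it at $X=-\ell$. We denote by $S$ a potential with $S_X=u$ and $S_t=-u^2/2$.

\section{Well-posedness of \eqref{E} and a priori bounds}\label{sec:wp}

We recall the semi-global existence theorem.

\begin{proposition}[{\cite[Theorem 1]{LRW}}, \cite{WLL17}]\label{prop}
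Let $T,\beta>0$. If $Z$ and $U$ are compatible to second order, and $d_2(Z)+\|U-U^e\|_{C^2}$ is small enough, then \eqref{E} has a unique $C^2$ solution on $[0,T]$. It lies within $\beta$ of $R^e$ in $C^2$.
\end{proposition}

In our case the solution is obtained by alternately transporting $v\pm\rho$ along lines and solving ordinary differential equations for the masses. It is therefore $C^\infty$ if $Z$ and $U$ are smooth and compatible to all orders.

Trajectories of the first string can be prescribed through their trace at the clamped end.

\begin{lemma}\label{lem:flat}
Let $c$ be smooth, with $\|c-\rho_e\|_{C^4}$ small. There is a unique smooth solution $(u,\ell,b)$ of \eqref{burgers}--\eqref{mass} near the equilibrium with $u(0,\cdot)=c$. The function $u$ extends to a solution of the Burgers equation on $|X|\le2\Lambda L_1$, and
\[
\|b-b^e\|_{C^3}+\|\ell-\ell^e\|_{C^5}\le C\|c-\rho_e\|_{C^4}.
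\]
The solution at time $t$ depends only on $c$ within a bounded distance of $t$. If a characteristic passes $X=0$ at time $\tau$, and again at time $\tau'$ after one reflection, then
\begin{equation}\label{return}
(\tau'-\tau)\,c(\tau)c(\tau')+\int_\tau^{\tau'}c^2=4L_1 .
\end{equation}
\end{lemma}

\begin{proof}
The lines $X=c(\tau)(t-\tau)$ foliate the strip, and we put $u=c(\tau)$ on each of them. Define $\ell$ by $S(\ell,t)-S(-\ell,t)=2L_1$. Differentiation gives $u(\ell,t)-u(-\ell,t)=2\dot\ell$, and \eqref{mass} then defines $b$. The bounds follow from the implicit function theorem.

Write $c,c'$ for $c(\tau),c(\tau')$, and evaluate $\ell$ at the time of reflection. Integrating $dS$ along the two lines gives
\[
-\tfrac12\int_\tau^{\tau'}c^2=S(0,\tau')-S(0,\tau)=\tfrac12(c+c')\ell-2L_1 .
\]
Since $\tau'-\tau=\ell/c+\ell/c'$, this is \eqref{return}.
\end{proof}

The next lemma shows that large controls bring no advantage.

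\begin{lemma}\label{lem:apriori}
Let $T\ge3$ and $T_*=T+2\Lambda^2\max L_i$. Every admissible solution on $[0,T_*]$ with $d_2(Z)\le1$ satisfies
\[
\|u\|_{C^1}+\|\ell\|_{C^2}+\|b\|_{C^3}\le C\qquad\text{for }0\le t\le T,
\]
where $C$ depends neither on $T$ nor on the control.
\end{lemma}

\begin{proof}
We have $L_1<\ell<\Lambda L_1$, and $m_1\ell+m_2b$ has a bounded second derivative. Testing \eqref{mass} with translates of a bump function shows that $b$ has bounded local averages. Hence $m_1\ell+m_2b$ is bounded. So are $b$, $\ddot\ell$, $\ddot b$, and then $\dot\ell$, $\dot b$.

The slopes $\sigma_\pm=(v\pm\rho)_X$ satisfy $\dot\sigma=-\sigma^2$ along their characteristics. A characteristic crosses string $i$ in a time between $L_i$ and $\Lambda^2L_i$. Thus $\sigma\ge-1/L_i$ when it leaves an end. When it arrives at an end, $\sigma\le\max(1/L_i,\sup|\sigma_\pm(\cdot,0)|)$. At an end with position $y(t)\in\{0,\ell,b\}$ we have $\rho(\sigma_--\sigma_+)=2\ddot y$. Both slopes are therefore bounded at these ends. By monotonicity along characteristics they are bounded throughout the first string. Finally, the bound at $y=b$ and the last equation of \eqref{E} bound $\dddot b$.
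\end{proof}

\section{Controllability properties of \eqref{E}}\label{sec:control}

\begin{theorem}\label{thm:pos}\textbf{[Local Exact Controllability for $s>5/2$]}
Let $s>5/2$ and $\beta>0$. There is $\eta>0$ with the following property. For any smooth states $Z,\hat Z$ with $d_s(Z),d_s(\hat Z)<\eta$, there are a time $T$, depending on $Z$ and $\hat Z$, and a control $U\in C^\infty[0,T]$ with $\|U-U^e\|_{C^2}<\beta$, such that \eqref{E} has a smooth admissible solution going from $Z$ to $\hat Z$.
\end{theorem}

\begin{theorem}\label{thm:neg}\textbf{[Unavoidable Breakdown for $s<5/2$]}
Let $2\le s<5/2$ and $\eta>0$. There are a smooth state $Z$ with $d_s(Z)<\eta$ and a time $T_*<\infty$ such that no control $U$ yields an admissible solution of \eqref{E} on $[0,T_*]$ starting from $Z$. In particular, no admissible solution steers $Z$ to the equilibrium, in any time.
\end{theorem}

\begin{remark}
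Theorem \ref{thm:pos} places no bound on the $C^5$ norm of the states. Theorem \ref{thm:neg} also applies to controls generated by feedback. The exponent is the same for all $m_i,\kappa>0$, although $s=2$ suffices for the Kirchhoff junction, which is the formal limit $m_i\to0$, $\kappa\to\infty$.
\end{remark}

The two proofs are independent, and auxiliary symbols are local to each.

\subsection{Proof of the local exact controllability result}

We drive the first string close to its fundamental resonance. The phase of a characteristic then drifts by about $1/t$ per reflection, except in a short interval of phases where the drift is of order one. In that interval, neighboring characteristics are spread apart by a factor of order $t$. We absorb frequencies up to about $t$ there, which corresponds to frequencies up to about $t^2$ elsewhere.

\begin{proof}[Proof of Theorem \ref{thm:pos}]
By time reversal it suffices to steer $Z$ to the equilibrium. We may assume $s<3$. Put $\gamma=s-2$ and fix $\eps>0$ with
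\begin{equation}\label{epsilon}
(2+\eps)s>5+12\eps .
\end{equation}
Fix $\varphi\in C_c^\infty(1,2)$ with integral $1$ and vanishing moments of orders $1,\dots,5$. We choose $C_0$ large, $\iota$ small, $\theta$ small, $t_0$ large and $\eta$ small, in this order.

\step{Step 1 (reference trajectory).}
Let $\chi$ be smooth and $1$-periodic, with $0\le\chi\le1$, $\chi=1$ near $0$, and $\chi(z)=0$ for $\iota\le|z|\le1/2$. Define $p$ and $\bar c$ by
\[
p\rho_e^2\Big(1+\int_0^1(1-\theta\chi)^2\Big)=4L_1,\qquad
\bar c(\tau)=\rho_e\big(1-\theta\chi(\tau/p)-\iota/\tau\big)\quad(\tau\ge t_0+2p),
\]
and cut off $\bar c-\rho_e$ so that it vanishes for $\tau\le t_0+p$. The norm $\|\bar c-\rho_e\|_{C^4}$ is as small as we wish. Bars denote the solution given by Lemma \ref{lem:flat}.

Let $z\in[-\frac12,\frac12)$ be the phase $\tau/p$ modulo $1$, and let $y=1/\tau$. In \eqref{return} write $\tau'=\tau+p(1+g)$. Below, $o(1)$ refers to $\theta,y\to0$. After division by $p\rho_e^2$, the difference of the two sides of \eqref{return} equals $-(2\theta\chi(z)+4\iota y)(1+o(1))$ at $g=0$. Its derivative in $g$ is $2+o(1)$. Hence $g=\Gamma(z,y)$, where $\Gamma$ is periodic in $z$, smooth up to $y=0$, and
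\begin{equation}\label{drift}
\Gamma=(1+o(1))(\theta\chi+2\iota y),\qquad \Gamma_z,\Gamma_{zz}=o(1),\qquad\Gamma_y=2\iota+o(1).
\end{equation}
We have $d\tau'/d\tau=1+\Gamma_z+O(y^2)$ and $\tau'/\tau=1+p(1+g)y$. Taylor's formula gives
\[
g(\tau')=g(1+\Gamma_z)-py^2\Gamma_y+O\big(g^2\max_{[z,z+g]}|\Gamma_{zz}|+gy^2+y^3\big).
\]
Consequently
\[
Q:=\log\frac{\tau'g(\tau')}{\tau g(\tau)\,d\tau'/d\tau}
=py\Big(1-\frac{y\Gamma_y}{\Gamma}\Big)+O\big(g\max_{[z,z+g]}|\Gamma_{zz}|+y|\Gamma_z|+gy+y^2/\iota\big).
\]
For $|z|>\iota$ we have $\Gamma(z,0)=0$. There $\Gamma,\Gamma_z,\Gamma_{zz}=O(y)$ and $y\Gamma_y/\Gamma=1+O(y)$. Since $g\ge\iota y$ everywhere, we obtain
\begin{equation}\label{Q}
|Q|\le Cg/\iota\quad\text{for all }z,\qquad Q=O(\tau^{-2})\quad\text{for }|z|\ge2\iota .
\end{equation}
The constant in the first bound does not depend on $\iota$ or $\theta$.

\step{Step 2 (weights).}
We now regard $\tau,z,g$ as functions of the time $t=\tau+O(1)$ at which the reference characteristic reaches the mass. Let $\bar\phi(t)$ be its next arrival time, and let $\bar\psi=\bar\phi^{-1}$. With $J=\tau g\,dt/d\tau$ we have $J\circ\bar\phi=e^QJ\bar\phi'$. Define periodic Lipschitz functions of $z$ by
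\[
\Theta_0'=\frac{C_0}{\iota}\Big(1-\frac{1_{|z|<\theta/2}}{\theta}\Big),\qquad
\Theta_1'=C_0\Big(\frac{1_{|z|<3\iota}}{\iota}+\frac{1_{|z|<6\theta}}{\theta}-18\Big).
\]
For $\sigma\in\{s,s+3\}$ set
\[
A_\sigma=\tau^{\eps-(2+\eps)\sigma}e^{\Theta_0},\quad B_\sigma=\tau^\eps J^{-\sigma}e^{\Theta_1},\quad k=\tau^{2+\eps}/J,\quad K=t^{1+2\eps},\quad\delta=t^{-1-\eps}.
\]
There is $c_0>0$ such that, for large $t$,
\begin{equation}\label{gain}
\begin{aligned}
A_\sigma\circ\bar\phi&\ge(1+c_0/t)A_\sigma&&\text{if }|z|\ge2\theta,\\
(\bar\phi')^\sigma B_\sigma\circ\bar\phi&\ge(1+c_0/t)B_\sigma&&\text{for all }z,\\
(\bar\phi')^\sigma B_\sigma\circ\bar\phi&\ge(3+\|\varphi\|_{L^1})B_\sigma&&\text{if }|z|\le4\theta .
\end{aligned}
\end{equation}
In the first case $\Theta_0$ increases by $C_0g/\iota\ge C_0/\tau$, which outweighs the power of $\tau$. In the other two, the logarithm of the quotient is
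\[
\eps\log(\tau'/\tau)-\sigma Q+\int_z^{z+g}\Theta_1'.
\]
For $|z|\ge2\iota$, this is at least $\eps p/(2\tau)-54C_0\iota/\tau-O(\tau^{-2})$ by \eqref{drift} and \eqref{Q}. For $|z|<2\iota$, it is at least $\eps p/(2\tau)+(C_0/2-C)g/\iota$. For $|z|\le4\theta$, there is the additional term $C_0g/\theta\ge C_0/2$. This proves \eqref{gain}.

From here on, constants may depend on $C_0,\iota,\theta$, but not on $t_0$ or $Z$. We have $B_\sigma\asymp A_\sigma k^\sigma$ and $k\asymp t^{1+\eps}/g\le Ct^{2+\eps}$. Thus \eqref{epsilon} gives
\begin{equation}\label{small}
k^{-1}+K^{-1}+A_sk^2\le C\delta,\qquad A_sK^5\le Ct^{-\eps},\qquad A_{s+3}k^5\le C\delta .
\end{equation}
The weights $A_\sigma,B_\sigma,k$ are comparable at $t$ and $\bar\phi(t)$. Their logarithmic derivatives are $O(1/g)$, and $1/g\asymp k\delta\le Ct$. They therefore change by a factor $1+O(\delta)$ over a distance $O(1/k)$, and by a factor $1+o(1)$ over the distance $t^{-1-\eps/2}$.

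\step{Step 3 (feedback at the junction).}
We treat $b$ as the input of the first string. Put
\[
e=\ell-\bar\ell,\qquad f(t)=(S-\bar S)(\ell(t),t),\qquad\tilde f(t)=(S-\bar S)(-\ell(t),t).
\]
Thus $f$ is the arriving perturbation and $\tilde f$ the departing one. Since $S(\ell,t)-S(-\ell,t)=2L_1$,
\begin{equation}\label{reflect}
\tilde f=f+\bar S(\ell,t)-\bar S(-\ell,t)-2L_1=f+2\bar re+O(e^2).
\end{equation}
Moreover $\dot f=(u-\bar u)\big(\dot\ell-\frac{u+\bar u}2\big)$ at $X=\ell$. Hence $u-\bar u$ at that point, and also $r-\bar r$, are smooth functions of $(t,\dot f,e,\dot e)$ that vanish when $\dot f=e=\dot e=0$. All smooth functions in this step have derivatives bounded uniformly in $t$.

Let $\psi(t')$ be the departure time of the characteristic of $u$ that arrives at time $t'$. Along it, $S-\bar S$ has derivative $(u-\bar u)^2/2$, and $u-\bar u$ has derivative $-\bar u_X(u-\bar u)$. Therefore
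\begin{equation}\label{flight}
f=\tilde f\circ\psi+O(\dot f^{\,2}),\qquad \dot f=\mu\cdot\dot{\tilde f}\circ\psi .
\end{equation}
Here $\psi-\bar\psi$ and $\mu-\bar\psi'$ are smooth functions of $t'$ and of $Y=(\dot f,e,\dot e,e\circ\psi,\dot e\circ\psi)$ that vanish at $Y=0$. For $\psi$, this follows from $(t'-\psi)\,u(\ell(t'),t')=\ell(t')+\ell(\psi)$. For $\mu$, the value at $Y=0$ is $\frac{\bar r(t')}{\bar r(\bar\psi)}\exp(-\int\bar u_X\,dt)$. This equals $\bar\psi'$, because characteristics emitted $dt$ apart are at distance $\bar r\,dt$ and then spread by the factor $\exp\int\bar u_X\,dt$.

Let $\zeta(z)\in[0,1]$ be smooth, equal to $1$ for $|z|\le2\theta$ and to $0$ for $|z|\ge3\theta$. The delayed average
\[
Ph(t)=\int\varphi(a)\,h\big(t-a/K(t)\big)\,da
\]
reproduces polynomials of degree at most $5$. We impose
\begin{equation}\label{feedback}
e=(1-P)\Pi-\frac{\zeta Pf}{2\bar r},\qquad m_1\ddot\Pi=\tfrac13(r^3-\bar r^3).
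\end{equation}
By \eqref{mass}, this amounts to the input
\begin{equation}\label{input}
b=\bar b+e-\frac{m_1}\kappa\frac{d^2}{dt^2}\Big(P\Pi+\frac{\zeta Pf}{2\bar r}\Big).
\end{equation}
The delayed terms and the arriving characteristics are determined by the past. On each short time interval, \eqref{feedback} is therefore an ordinary differential equation for $\Pi$ with smooth coefficients. The solution is smooth, and it continues as long as $u$ stays close to $\rho_e$ in $C^1$.

To start the feedback, apply Proposition \ref{prop} on $[0,t_0]$ with a smooth, compatible control that is $O(\eta)$-close to $U^e$ in $C^2$. By the nodal equations, $b-b^e$ and $\ell-\ell^e$ are then small in $C^3$. On $[t_0-1,t_0]$ pass by a cutoff to the law $b=\bar b+e$, under which we may set $\Pi=e$. On $[t_0+4p,t_0+5p]$ switch on the bracket in \eqref{input} by a second cutoff. Normalize $S$ by $f(t_0)=0$, and put $t_1=t_0+9p$.

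The interval $[0,t_1]$ consists of finitely many steps. Each solves an ordinary differential equation and composes the departing trace of $u$ with a $C^{s-1}$ change of time. Since the reference is smooth, $f$, $e$ and $\Pi$ tend to $0$ in $C^s$ up to time $t_1$ as $\eta\to0$. Likewise $b-\bar b\to0$ in $C^3[0,t_1]$.

\step{Step 4 (estimates for all times).}
Let $\|h\|_{a}$ denote, at time $t$, the $C^a[-1,0]$ norm of $\xi\mapsto h(t+\xi/k(t))$. Put $n=\lfloor\sigma\rfloor$, $A=MA_\sigma$ and $B=MB_\sigma$. We claim that for all $t\ge t_1-3p$ and $0<t-t_*\le t^{-1-\eps/2}$,
\begin{equation}\label{H}
|f(t)|\le A(t),\qquad\frac{|f^{(n)}(t)-f^{(n)}(t_*)|}{(t-t_*)^\gamma}\le B(t),\qquad\|(1-P)\Pi\|_\sigma\le A(t).
\end{equation}
We prove this first for $\sigma=s$ and $M=1$, and then for $\sigma=s+3$ with $M$ depending on $Z$. In both cases the bounds for $\sigma=s$ are thus available, and no constant depends on $M$. The inequalities are strict on $[t_1-3p,t_1]$ if $\eta$ is small, respectively if $M$ is large. By continuity, it suffices to assume \eqref{H} up to a time $t'\ge t_1$ and to show that it is strict at $t'$.

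\smallskip
\textbf{Step 4.1 (reflection).} By interpolation, \eqref{reflect} and \eqref{feedback},
\begin{equation}\label{norms}
\|f\|_\sigma+\|e\|_\sigma+\|\tilde f\|_\sigma\le CA,\qquad\|\ddot\Pi\|_{\sigma-1}\le CAk .
\end{equation}
Write $\ddot\Pi=a_1(t)\dot f+a_2(t)\dot e+O(|e|+\dot f^2+\dot e^2)$. The remainder is $O(A+AA_sk^2)=O(A)$. Integrating the linear terms by parts, we see that $\dot\Pi$ varies by $O(A)$ on an interval of length $O(\delta)$. Subtract a tangent line from $\Pi$, which does not change $(1-P)\Pi$. On such an interval we then have $|\Pi|\le C\delta A$ and $|\dot\Pi|\le CA$. Together with \eqref{norms}, this gives $\|\Pi\|_\sigma\le C(\delta+k^{-1})A$ there. Hence
\begin{equation}\label{absorb}
\|(1-P)\Pi\|_\sigma\le C\delta A,\qquad\|\tilde f-(f-\zeta Pf)\|_\sigma\le C\delta A .
\end{equation}
In particular, the third inequality in \eqref{H} is strict.

\smallskip
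\textbf{Step 4.2 (amplitude).} On the support of $\zeta$ we have $k\asymp t^{1+\eps}$, so that $|(1-P)f|\le CBK^{-\sigma}\le Ct^{-\eps}A$. By \eqref{absorb},
\[
|\tilde f|\le(1-\zeta+C\zeta t^{-\eps}+C\delta)A .
\]
Let $t=\bar\psi(t')$. We have $|\psi(t')-t|\le CA_sk\le C\delta/k$ and $\dot f^2\le C\delta A$. Thus \eqref{flight} gives $|f(t')|\le(1+C\delta)A(t)$ in all cases, and $|f(t')|=o(A(t))$ if $|z(t)|\le2\theta$. Since $\delta=o(1/t)$, it follows from \eqref{gain} that $|f(t')|<A(t')$.

\smallskip
\textbf{Step 4.3 (highest derivative).} If $t'-t_*\ge H/k$, then by \eqref{norms} the quotient in \eqref{H} is at most $CH^{-\gamma}B$. Fix $H$ so that this is less than $B$. It remains to bound the $\gamma$-H\"older seminorm $[f^{(n)}]_I$ on $I=[t'-H/k,t']$.

The composition estimate gives $\|Y\|_{\sigma-1}\le CAk+CA_sk^2\|\psi-\bar\psi\|_{\sigma-1}$. The last term can be absorbed, whence
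\[
\|\psi-\bar\psi\|_{\sigma-1}+\|\mu-\bar\psi'\|_{\sigma-1}\le CAk .
\]
In particular, the case $\sigma=s$ shows that $\mu$ and $\psi'$ equal $\bar\psi'(t')+O(\delta)$ on $I$.

Differentiate the second identity in \eqref{flight} $n-1$ times and take the seminorm. The term in which all derivatives and the increment fall on $\dot{\tilde f}$ is at most $(\bar\psi'(t')^\sigma+C\delta)[\tilde f^{(n)}]_{\psi(I)}$. Every other term contains a derivative or an increment of $\mu$ or $\psi'$. In the rescaled norms, the factors have the following sizes.
\begin{itemize}
\item The nonconstant part of $\bar\psi'$ is $O(1/k)$ in every norm.
\item The differences $\mu-\bar\psi'$ and $\psi'-\bar\psi'$ are $O(A_sk^2)$ in $\|\cdot\|_0$. They are $O(Ak^2)$ in $\|\cdot\|_{\sigma-1}$ and $\|\cdot\|_{\sigma-2}$, respectively.
\item The function $\tilde f$ is $O(A_s)$ in $\|\cdot\|_2$ and $O(A)$ in $\|\cdot\|_\sigma$.
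\end{itemize}
By interpolation, each of these other terms is at most $C(k^{-1}+A_sk^2)Ak^\sigma\le C\delta B$. Therefore
\[
[f^{(n)}]_I\le\bar\phi'(t)^{-\sigma}[\tilde f^{(n)}]_{\psi(I)}+C\delta B(t).
\]
By \eqref{H} and \eqref{absorb}, $[\tilde f^{(n)}]_{\psi(I)}$ is at most $(1+C\delta)B(t)$ if $|z(t)|>4\theta$, and at most $(2+\|\varphi\|_{L^1})B(t)$ otherwise. In both cases \eqref{gain} gives $[f^{(n)}]_I<B(t')$.

For $\sigma=s$, \eqref{norms} makes $f,\tilde f,e$ of size $O(\delta)$ in $C^2$. Hence $u$ stays $C^1$-close to $\bar u$, and the solution exists for all times. This proves \eqref{H}.

\step{Step 5 (arrival at rest and sidewise problem).}
Each derivative of $Ph$ costs a factor $K$. After subtracting a tangent line from $\Pi$, we find that the derivatives of orders $2$ to $5$ of the bracket in \eqref{input} are $O(A_sK^5)$. Also $|\ddot\Pi|+|\dddot\Pi|\le CA_sk^2$. By \eqref{small},
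\[
\|e\|_{C^3[t_1,\infty)}+\|b-\bar b\|_{C^3[t_1,\infty)}\le Ct_0^{-\eps}.
\]

For $\sigma=s+3$, \eqref{norms} and \eqref{small} show that $\tilde f$, $e$ and their first five derivatives are $O(M\delta)$. Hence $c=u(0,\cdot)$ satisfies $\|c-\bar c\|_{C^4[t,\infty)}\to0$ as $t\to\infty$. At a sufficiently late time we cut off $c-\rho_e$ and apply Lemma \ref{lem:flat}. The first string then comes to rest, and $b-b^e$ and $\ell-\ell^e$ are as small as we wish in $C^3[0,\infty)$.

Along $X=b(t)$, the last equation of \eqref{E} now prescribes $v\pm\rho$ for the second string. These data are $C^1$-close to $\pm\rho_e$. Continuing them along straight lines gives a smooth solution for $0\le x\le L_2$ and $t\ge C$. It is at equilibrium for large $t$. For $C\le t\le t_0-C$ it coincides with the solution from Proposition \ref{prop}, so the two can be glued. The trace $U=R^2(L_2,\cdot)$ is the required control.
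\end{proof}

\subsection{Proof of the breakdown result}

We show that many initial states must share almost the same motion $\ell$. Their graphs in phase space are then transported by almost the same area-preserving flow. The absence of shocks forces typical characteristics into a very thin set, and this contradicts the preservation of area. Throughout, solutions are as in Lemma \ref{lem:apriori}, $T$ is a large integer, and constants do not depend on $T$.

The function $w(\xi,t)=u(\xi\ell(t),t)$ satisfies
\begin{equation}\label{scaled}
\ell w_t+(w-\xi\dot\ell)w_\xi=0\quad(|\xi|\le1),\qquad w(-1,t)=w(1,t)-2\dot\ell .
\end{equation}
Its graph is carried by the flow $\Phi^\ell_t$ of
\[
\ell\dot\xi=q-\xi\dot\ell,\qquad\dot q=0,\qquad\text{with the jump }(1,q)\mapsto(-1,q-2\dot\ell)\ \text{ if }q>\dot\ell .
\]
This is the motion of a particle between a fixed wall and a moving wall, and it preserves the measure $\ell\,d\xi\,dq$. An orbit that reaches $|\xi|=1$ in any other way is stopped. On a stopped orbit we put $\Psi\circ\Phi^\ell_t=1$ for every function $\Psi$.

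For a finite family $\cF$ of solutions, let $w^+$ and $w^-$ be the pointwise maximum and minimum of its members. Its \emph{band} is $\cB(t)=\{(\xi,q):w^-\le q\le w^+\}$. Let $\omega(t)$ be the largest value of $|\ell_1-\ell_2|+|\dot\ell_1-\dot\ell_2|$ at time $t$ over pairs of members.

\begin{lemma}\label{lem:band}
Suppose that $\omega\le1/(2\Lambda)$ for $\cF$. Let $\ell$ belong to a member of $\cF$, and let $\cB$ be the band of any subfamily. Then, for $t\le T$ and measurable $0\le\Psi\le1$,
\[
\Big|\ell(0)\int_{\cB(0)}\Psi\circ\Phi^\ell_t-\ell(t)\int_{\cB(t)}\Psi\Big|\le C\int_0^T\omega .
\]
\end{lemma}

\begin{proof}
The envelopes $w^\pm$ of the subfamily are Lipschitz. Almost everywhere they agree with some member, together with their first derivatives. By Lemma \ref{lem:apriori} they satisfy both equations \eqref{scaled}, for the given $\ell$, up to errors $O(\omega)$. The first error is the flux of the invariant measure through their graphs. The second bounds the mismatch of the band across the jump. Hence the orbits that enter or leave the band have measure at most $C\int\omega$. No orbit is stopped inside the band, because there $q-\xi\dot\ell\ge1/(2\Lambda)$ at $\xi=\pm1$. The remaining orbits contribute equally to the two integrals.
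\end{proof}

For an integer $N$, the \emph{$N$-code} of a solution is the list of values of $b,\ell,\dot\ell$ at the times $i/N\in[0,T]$, rounded to multiples of $N^{-4}$. By Lemma \ref{lem:apriori} there are at most $N^{CTN}$ codes.

\begin{lemma}\label{lem:code}
Let $N/T$ be large. If all members of $\cF$ have the same $N$-code, and $w^+-w^-\le\nu$ at $t=0$, then
\[
\omega\le C/N,\qquad\int_0^T\omega\le C\big(TN^{-4}+T\nu/N\big).
\]
\end{lemma}

\begin{proof}
The first bound holds because $\dot\ell$ and $\ddot\ell$ are bounded. Put $\Omega=\int_0^T\omega$ and $D=w^+-w^-$. Lemma \ref{lem:band} with $\Psi=1$ gives $\int D\,d\xi\le C(\nu+\Omega)$. Moreover,
\[
(\ell D)_t+\Big(\big(\tfrac{w^++w^-}2-\xi\dot\ell\big)D\Big)_\xi=O(\omega).
\]
Multiplying by $1+\xi$ and integrating, we get $\int_0^TD(1,t)\,dt\le CT(\nu+\Omega)$.

Since $\dddot b$ is bounded, quadratic interpolation shows that the functions $b$ of two members differ by $O(N^{-3})$. By \eqref{mass} and $r=w(1,t)-\dot\ell$, their accelerations $\ddot\ell$ differ by at most $C(N^{-3}+D(1,t)+\omega)$. On each interval $I$ of the grid, it follows that
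\[
\sup_I\omega\le CN^{-4}+C\int_I\big(D(1,t)+\omega\big)\,dt .
\]
Summing over $I$ gives $\Omega\le CTN^{-4}+CT(\nu+\Omega)/N$, and the term containing $\Omega$ can be absorbed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
We may assume $s>2$. Fix $\eps>0$ with $(s-1)(\frac23+6\eps)<1$, which is possible because $s<5/2$. Below, $o(1)$ refers to $T\to\infty$.

\step{Step 1 (random initial states).}
Put $\nu_0=T^{-3}$ and
\[
K_j=\lceil\nu_j^{-\eps}\rceil,\qquad\nu_{j+1}=\nu_j/K_j,\qquad n_j=\lceil\nu_j^{-2/3-5\eps}\rceil,\qquad N_j=\lceil\nu_j^{-1/3-2\eps}\rceil .
\]
At level $j$, divide $(0,1)$ into $n_j$ equal cells. Let $0\le\varphi_{j,i}\le1$ be smooth, compactly supported in cell $i$, and equal to $1$ except on a fraction $1/K_j$ of that cell. We can arrange $|\varphi_{j,i}^{(l)}|\le C(K_jn_j)^l$ for $l\le2$.

For $0\le j\le j_*$, take independent \emph{digits} $a_{j,i}$, uniformly distributed in $\{0,\dots,K_j-1\}$. The last level $j_*$ depends only on $T$ and is fixed in Step 3. Define
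\[
h_j=\rho_e+\sum_{l<j}\nu_{l+1}\sum_ia_{l,i}\varphi_{l,i},\qquad w(\cdot,0)=h_{j_*+1},\qquad\ell(0)=\frac{2L_1}{\int_{-1}^1w(\xi,0)\,d\xi}.
\]
The second string starts at rest, in its equilibrium position translated by $\ell(0)-\ell^e$. Near the junction and the clamped end this state is an equilibrium, so it is smooth. Uniformly in $j_*$ and in the digits,
\[
d_s(Z)\le C\sum_j\nu_j(K_jn_j)^{s-1}=o(1).
\]
Over $(0,1)$, the initial graph lies in each of the nested strips
\[
\Sigma_j=\{(\xi,q):0<\xi<1,\ h_j\le q\le h_j+\nu_j\}.
\]
We write $\langle G\rangle_j$ for the mean of a function $G$ over $\Sigma_j$.

Suppose that each of these finitely many states has an admissible solution on $[0,T_*]$, and select one solution for each. We derive a contradiction for large $T$.

\step{Step 2 (classes and a typical solution).}
Two solutions lie in the same \emph{$j$-class} if they have the same digits at all levels $l<j$ and the same $N_l$-codes for all $l\le j$. The classes are nested. Since $T\le\nu_j^{-1/3}$, Lemma \ref{lem:code} gives, for every $j$-class,
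\begin{equation}\label{leak}
\omega\le C/N_j,\qquad\int_0^T\omega\le C\nu_j^{1+2\eps}\le C\nu_{j+1}/K_j .
\end{equation}
Once the digits below level $j$ are fixed, there are at most $M_j=\exp(CTN_j\log N_j)$ such classes. We have $TN_j\le2\nu_j^{-2/3-2\eps}$ and $n_j/K_j^2\ge\frac14\nu_j^{-2/3-3\eps}$. Hence
\begin{equation}\label{union}
\sum_jM_je^{-n_j/K_j^2}=o(1).
\end{equation}
We show that the random solution $w$ has each of the following three properties with probability $1-o(1)$.

\smallskip
(a) \emph{For all $j\le j_*$, the band $\cB_j(0)$ of its $j$-class fills $\Sigma_j$ up to an area $C\nu_j/K_j$.}

Condition on the digits below level $j$. Suppose that in more than $n_j/K_j$ cells of level $j$, no member of some class has the digit $0$. That class then has probability at most $(1-1/K_j)^{n_j/K_j}\le e^{-n_j/K_j^2}$. The same holds for the digit $K_j-1$. By \eqref{union} we may discard all such classes. In a cell where both digits occur, $w^-\le h_j+\nu_{j+1}$ and $w^+\ge h_j+\nu_j-\nu_{j+1}$ wherever $\varphi_{j,i}=1$. This gives (a).

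\smallskip
For the second property, group the cells of level $0$ into consecutive blocks of $50$, ignoring the remainder. Given another solution $W$, call two adjacent cells a \emph{barrier} if the digit of $W$ minus that of $w$ is at least $2$ in the left cell and at most $-2$ in the right cell.

\smallskip
(b) \emph{For a suitably chosen member $W$ of each $0$-class, at least $98\%$ of the blocks contain a barrier for $w$ and the member $W$ of its class.}

If $w$ and $W$ are independent, two given adjacent cells form a barrier with probability at least $1/5$. A block then has no barrier with probability at most $(4/5)^{25}<1/100$. By Hoeffding's inequality, the pair violates (b) with probability at most $e^{-cn_0}$, where $c>0$ is absolute. In a class of probability $\pi$, averaging provides a member $W$ for which the violating members have probability at most $\min(\pi,e^{-cn_0}/\pi)\le e^{-cn_0/2}$. Finally, $M_0e^{-cn_0/2}=o(1)$.

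\smallskip
With this $W$, define
\[
\Psi_t(\xi,q)=\min\Big\{1,\Big(\frac{16\Lambda\,(q-W(\xi,t))}{\nu_0}\Big)^2\Big\},\qquad
G^\ell=\frac1T\int_0^T\Psi_t\circ\Phi^\ell_t\,dt .
\]
Choose a member of every $j$-class, and let $G_j$ be the function $G^\ell$ formed with its $\ell$.

\smallskip
(c) \emph{For all $j<j_*$, we have $\langle G_j\rangle_{j+1}\ge\langle G_j\rangle_j-2/K_j$.}

Given the digits below level $j$, there are at most $M_j$ candidates for $G_j$. For a fixed candidate $G$, the number $\langle G\rangle_{j+1}$ is a mean of $n_j$ independent variables in $[0,1]$. Where $\varphi_{j,i}=1$, the $K_j$ possible positions of $\Sigma_{j+1}$ tile $\Sigma_j$. The expectation is therefore at least $\langle G\rangle_j-1/K_j$. Hoeffding's inequality and \eqref{union} give (c).

\smallskip
We now fix one solution $(w,\ell)$ with the properties (a), (b) and (c).

\step{Step 3 (characteristics stay away from $W$).}
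The set $\{\Psi_t<1\}$ has area $\nu_0/(4\Lambda)$, and $\ell(t)/\ell(0)\le\Lambda$ for every solution. Lemma \ref{lem:band}, applied with $\Psi_t$ and with $1$, together with \eqref{leak} and (a), gives
\[
\langle G_0\rangle_0\ge\tfrac34-o(1).
\]

Next apply Lemma \ref{lem:band} to the $(j+1)$-class, viewed as a subfamily of the $j$-class, once with the flow defining $G_j$ and once with the flow defining $G_{j+1}$. The two ratios $\ell(t)/\ell(0)$ differ by $O(1/N_j)$. By \eqref{leak} and (a),
\[
|\langle G_{j+1}\rangle_{j+1}-\langle G_j\rangle_{j+1}|\le C/K_j .
\]
In the same way, $|\langle G^\ell\rangle_{j_*}-\langle G_{j_*}\rangle_{j_*}|\le C/K_{j_*}$. Since $\sum1/K_j=o(1)$, these bounds and (c) yield $\langle G^\ell\rangle_{j_*}\ge\frac34-o(1)$.

The orbit of $(\alpha,w(\alpha,0))$ is a characteristic of $w$. It meets the wall $O(T)$ times, always with relative speed at least $1/\Lambda$. Since $\ddot\ell$ is bounded, each reflection amplifies a small perturbation by a bounded factor. The orbit of any $(\alpha,q)\in\Sigma_{j_*}$ thus stays within $e^{CT}\nu_{j_*}$ of this characteristic, outside a set of times of measure $e^{CT}\nu_{j_*}$. The function $\Psi_t$ has Lipschitz constant $C/\nu_0$. If $j_*$ is large enough in terms of $T$, we conclude that
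\begin{equation}\label{far}
\int_0^1G^\ell(\alpha,w(\alpha,0))\,d\alpha\ge\frac12 .
\end{equation}

\step{Step 4 (characteristics stay close to $W$).}
Let $D=W-w$. Extend $D$, $w-\xi\dot\ell$ and $W-\xi\dot\ell$ from $(-1,1)$ with period $2$. The function $W$ satisfies \eqref{scaled} up to $O(\omega)$. Hence
\[
(\ell D)_t+\Big(\big(\tfrac{w+W}2-\xi\dot\ell\big)D\Big)_\xi=\mathfrak m ,
\]
where, by \eqref{leak}, the measure $\mathfrak m$ has total variation at most $C\nu_1/K_0$ per period.

Call the solutions of $\ell\dot\xi=w-\xi\dot\ell$ \emph{$w$-curves}, and define \emph{$W$-curves} in the same way. Both speeds are Lipschitz between the odd integers and positive near them, so curves of the same kind do not cross. The form
\[
\ell D\,d\xi-\big(\tfrac{w+W}2-\xi\dot\ell\big)D\,dt
\]
equals $-\frac12D^2dt$ on $w$-curves and $\frac12D^2dt$ on $W$-curves. Suppose that the $w$-curve from $\alpha$ meets the $W$-curve from $\alpha'$. Let $\mathcal R$ be the region between them up to the meeting time. Stokes' formula gives
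\begin{equation}\label{stokes}
\frac12\int_{w\text{-curve}}D^2dt+\frac12\int_{W\text{-curve}}D^2dt\le\ell(0)\int_{\alpha'}^{\alpha}D(\xi,0)\,d\xi+|\mathfrak m|(\mathcal R).
\end{equation}

The \emph{tube} of a block is the region between the $w$-curves issued from its end points. Call a block \emph{good} if it contains a barrier and its tube has $|\mathfrak m|$-measure less than $L_1\nu_1/(2n_0)$. The second condition fails for only $O(n_0/K_0)$ blocks. By (b), at least $90\%$ of the points $\alpha\in(0,1)$ lie in a good block whose two neighbors are good.

The levels $j\ge1$ contribute at most $\nu_1$ to $|D(\cdot,0)|$. Hence the integral of $D(\cdot,0)$ is at least $\nu_1/(2n_0)$ over the left cell of a barrier, and at most $-\nu_1/(2n_0)$ over its right cell. In a good block, the $W$-curve from the center of the barrier therefore never meets the $w$-curves from the two ends of the barrier. Indeed, at a first meeting the right-hand side of \eqref{stokes} would be negative. Thus the tube of every good block contains an entire $W$-curve.

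Let $\alpha$ lie in a good block with good neighbors. From the point reached by its $w$-curve at time $T$, follow the $W$-curve backward. This curve is confined between the $W$-curves in the two neighboring tubes. Then \eqref{stokes} gives $\int_0^TD^2dt\le C\nu_0/n_0$ along the $w$-curve from $\alpha$. Consequently,
\[
G^\ell(\alpha,w(\alpha,0))\le\frac{C}{T\nu_0n_0}\le C\nu_0^{5\eps}.
\]
The integral in \eqref{far} is thus at most $\frac1{10}+o(1)$, which is a contradiction.

Hence one of the states of Step 1 has no admissible solution on $[0,T_*]$. An admissible solution reaching the equilibrium could be continued for all times, so the last assertion follows as well.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:end}

For axial motions with the law \eqref{law}, and with free control time, the smallness required of smooth states on the clamped string can be lowered from $C^5$ to any $C^s$ with $s>5/2$, and to no $C^s$ with $s<5/2$. The junction thus costs three derivatives of regularity, but only half a derivative of smallness. The following cases are not covered.

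\subsection{The critical exponent}
Neither proof applies at $s=5/2$. Both use a small positive power to sum their errors.

\subsection{Other constitutive laws}
The heuristic of the introduction requires only $V'''(\lambda_e)\ne0$, and we expect the same exponent for every such law. A proof would have to handle the interaction of the two wave families, which is absent for \eqref{law}.

\subsection{Spatial controls}
The trajectories of Theorem \ref{thm:pos} also solve the spatial model of \cite{LRW}. Theorem \ref{thm:neg}, however, concerns axial controls only. It is open whether transverse controls can lower the exponent, and which exponent is needed for transverse initial data.

\end{document}
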